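# Reactive Users on General Social Networks: Thresholds, Rates, and Hardness of Disengagement under Fixed Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive user lowers its probability of clicking on recommended content whenever its opinion strays too far from its innate value. Mollabagher and Naghizadeh gave a sufficient condition for this probability to vanish when a single reactive user, who influences nobody, faces a fixed recommendation. We study the same model on arbitrary networks and with any number of reactive users, assuming that their clicking probabilities are below one from some deterministic time on. We determine the tolerance threshold for at least one user to disengage. For tolerances outside a countable set, we also obtain rates. A single reactive user who needs $m\ge1$ clicks to exceed its tolerance has expected clicking probability of exact order $k^{-1/m}$ at time $k$, and clicks infinitely often. For many reactive users we prove an almost sure balance law on every network. It determines all decay exponents when each user needs a click of its own to exceed its tolerance and a spectral condition holds. In general, deciding whether a specified user disengages almost surely is coNP-hard. Finally, for one reactive user with one-sided drift and constant click rewards, we give a condition under which the adaptive policy is at least as good as the fixed policy at every horizon. The condition is best possible for an isolated user who initially always clicks.

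**Index Terms:** Opinion Dynamics, Recommendation Systems, Reactive Users, Convergence Rates.

## 1 Introduction

Online platforms choose much of what their users read and watch, and this content changes the users' opinions. The changes then travel along social ties, so a recommendation can reach people who never clicked on it. A user who notices such a drift can respond by consuming less.

Mollabagher and Naghizadeh [1] model this response by an *adaptive decreasing* policy. The user divides its clicking probability by a constant whenever its drift reaches a tolerance $\delta$. Their main convergence result [1, Prop. 2] shows that the probability tends to zero almost surely under three hypotheses: only one user is reactive, this user influences nobody, and its equilibrium drift when everyone clicks exceeds $\delta$. We ask what the exact condition is, how fast the probability decays, and what happens when reactive users influence one another. As in the analysis of [1], recommendations are constant in time.

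Our first main finding is a threshold and a rate. On any network, a single reactive user disengages if $\delta$ is below the larger of two explicit equilibrium drifts, and does not if $\delta$ is above it. This excludes only the degenerate user who starts at clicking probability one and never reaches its tolerance. If the user needs $m\ge1$ clicks to exceed $\delta$, and $\delta$ avoids a countable set, its expected clicking probability is of order $k^{-1/m}$. Such a user never stops clicking (Proposition 2).

Our second main finding concerns many reactive users, under the same two nondegeneracy conditions. The chance of a reduction is comparable to a maximum of finitely many monomials in the clicking probabilities. This leads to a balance law that holds on every network (Proposition 1). We solve it under an own-click condition and a spectral condition, and also for identical users under uniform averaging in a range of tolerances (Proposition 3). Some restriction is necessary. Identical users can split at random into those who leave and those who stay, and predicting one user's fate is coNP-hard (Proposition 4).

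Our third finding revisits the finite-horizon utility comparison of [1, Prop. 3] for one reactive user with one-sided drift. We obtain a threshold that allows outgoing influence and does not depend on the horizon, the tolerance, or the reduction factor (Proposition 5).

In summary, we contribute (i) a disengagement threshold without the structural hypotheses of [1], (ii) decay rates, (iii) a hardness result that limits further extensions, and (iv) a horizon-independent utility guarantee.

## 2 Related Work

| | Reactive agents | Their outgoing influence | Disengagement condition | Decay rate |
|---|---|---|---|---|
| [1, Prop. 2] | one | none | sufficient | none |
| Proposition 2 | one | arbitrary | exact threshold | exact order |
| Corollary 1, Proposition 3 | any number | arbitrary | exact threshold for some agent to disengage | exponents for two classes |

*Table 1: Comparison with the closest result. See Assumptions 1 and 2 for the nondegeneracy conditions.*

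Feedback between recommendations and opinions is studied in [3], [4], and in [5] with Friedkin–Johnsen social influence [6]. Reactive users were introduced in [2], with deterministic policies and no network. The model, policies, and utility used here are those of [1]. More recent work designs the platform's policy [7], [8], in one case with a constraint that protects user agency [9]. We know of no earlier decay rates for the policy of [1], and of no analytical results for several interacting users of it.

Several of our tools have precedents. Forcing a threshold crossing by a block of clicks is the argument of [1]. The backward iteration of contractions is standard [10], and measuring a transition by the number of rare events it needs is familiar from stochastic stability [11]. When each click causes exactly one reduction, the policy is Morris's approximate counter [12], [13], from which we take the idea of tracking a reciprocal probability.

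On a logarithmic scale, our balance law resembles a Skorokhod reflection problem. Our spectral condition is modeled on that of Harrison and Reiman [14], and Gamarnik and Katz [15] showed that reflection problems can encode computation. The symmetry breaking in Proposition 4 is akin to localization in log-linear growth models [16].

## 3 Model

### 3.1 Agent's model

There are $n$ agents and a row-stochastic influence matrix $W$ with rows $w_i^\top$. Agent $i$ has innate opinion $x_{i,0}\in[-1,1]$, receives a recommendation $u_i\in[-1,1]$, and takes an action $c_{i,k}\in\{0,1\}$ (skip or click) at time $k$. Fix $\alpha\ge\beta\ge0$ with $0<\alpha+\beta\le1$, and put
$$\zeta=\alpha+\beta,\qquad b=\beta/\zeta\le\tfrac12,\qquad p=1-\zeta .$$

**Opinion dynamics.** The dynamics of [1] can be written as
$$y_{i,k}=(1-b)x_{i,0}+b\,w_i^\top x_k,\qquad x_{i,k+1}=y_{i,k}+p\,c_{i,k}(u_i-y_{i,k}).\tag{1}$$
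Thus a click gives $x_{i,k+1}=\alpha x_{i,0}+\beta w_i^\top x_k+pu_i$. The *drift* of agent $i$ is $|x_{i,k}-x_{i,0}|$.

A nonempty set $\mathcal R$ of agents is *reactive*. The others are *passive* and always click. For $c\in\{0,1\}^{\mathcal R}$, let $F_c$ be the affine update map in (1). It preserves the entrywise order, maps $[-1,1]^n$ into itself, and is a $b$-contraction in $\|\cdot\|_\infty$. Denote its fixed point by $x^c$. We write $x^\circ$ for the fixed point when no reactive agent clicks, and
$$x^\star=(I-\beta W)^{-1}(\alpha x_0+pu)$$
for the fixed point when all agents click.

**Agents' utility.** As in the utility analysis of [1], each click has reward one. For $\lambda\in[0,1]$ and horizon $K$,
$$U_i=\frac{\lambda}{K}\sum_{k=0}^{K-1}c_{i,k}-(1-\lambda)\,|x_{i,K}-x_{i,0}|.\tag{2}$$

### 3.2 Platform's model

The platform earns one unit per click. Its revenue from agent $i$ up to time $K$ is $N_{i,K}=\sum_{k<K}c_{i,k}$.

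## 4 Agent's and Platform's Policies

### 4.1 Agent's policies

Let $\mathcal F_k$ be generated by the actions before time $k$. Given $\mathcal F_k$, the reactive agents click independently with probabilities $\gamma_k=(\gamma_{i,k})_{i\in\mathcal R}$, where $\gamma_{i,0}\in(0,1]$.

**Policy 1 (fixed).** The agent keeps $\gamma_{i,k}=\gamma_{i,0}$.

**Policy 2 (adaptive decreasing).** The agent has a tolerance $\delta_i>0$ and a reduction factor $\kappa_i>1$. Call the event $A_{i,k}=\{|x_{i,k}-x_{i,0}|\ge\delta_i\}$ an *alarm*. Then
$$\gamma_{i,k}=\gamma_{i,0}\,\kappa_i^{-D_{i,k}},\qquad D_{i,k}=\sum_{t=1}^k\mathbf 1_{A_{i,t}}.$$

Reactive agents use Policy 2, except in the comparison of Section 5.5. An agent *disengages* if $\gamma_{i,k}\to0$, and *persists* otherwise. Persisting is the same as having finitely many alarms.

### 4.2 Platform's policy

The vector $u$ is constant in time. Its entries may differ across agents.

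## 5 Analysis

We first express the probability of an alarm in terms of the clicking probabilities. We then derive thresholds and rates, and end with utilities. Each proposition is followed by a sketch, and complete proofs are in the Appendix.

In almost sure statements, the constants in $O(\cdot)$ may be random. We write $f\asymp g$ if $f/g$ eventually lies between two positive constants.

### 5.1 Click patterns and alarm probabilities

A *history* is a sequence $h=(h_1,h_2,\dots)$ in $\{0,1\}^{\mathcal R}$, with the most recent actions first. Its click count is $|h|=\sum_t h_t\in(\mathbb N_0\cup\{\infty\})^{\mathcal R}$. The opinion it produces is
$$\Psi(h)=\lim_{L\to\infty}F_{h_1}\circ\cdots\circ F_{h_L}(x),$$
which does not depend on $x\in[-1,1]^n$. The largest drift of agent $i$ under a click budget $\nu\in(\mathbb N_0\cup\{\infty\})^{\mathcal R}$ is
$$\theta_i(\nu)=\max_{|h|\le\nu}|\Psi_i(h)-x_{i,0}|.$$
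The maximum exists because, in the product topology, $\Psi$ is continuous and $\{h:|h|\le\nu\}$ is compact. For $S\subseteq\mathcal R$, let
$$\Delta_i(S)=\max\{|x_i^c-x_{i,0}|:\ c_j=0\text{ for all }j\notin S\}.$$

**Lemma 1.** *If $\nu$ is infinite on $S$ and zero elsewhere, then $\theta_i(\nu)=\Delta_i(S)$. This number can be computed from two linear programs, each with $n$ variables and at most $2n$ constraints.*

Let $\mathcal N_i$ be the set of minimal elements of $\{\nu\in\mathbb N_0^{\mathcal R}:\theta_i(\nu)>\delta_i\}$. It is finite by Dickson's lemma, which says that every subset of $\mathbb N_0^d$ has finitely many minimal elements. Define
$$\varphi_i(\gamma)=\max_{\nu\in\mathcal N_i}\gamma^\nu,\qquad\gamma^\nu=\prod_{j\in\mathcal R}\gamma_j^{\nu_j}.$$
Empty maxima are zero throughout. We use two nondegeneracy conditions.

**Assumption 1.** There is a deterministic $k_0$ such that, almost surely, $\gamma_{i,k_0}<1$ for all $i\in\mathcal R$.

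This holds if all $\gamma_{i,0}<1$. For a single reactive agent, it fails only if the agent starts at probability one and the all-click trajectory raises no alarm. In that case the probability stays at one forever. In particular, Assumption 1 holds under the hypotheses of [1, Prop. 2].

**Assumption 2.** For each $i\in\mathcal R$, the tolerance $\delta_i$ is not a value of $\theta_i$.

Since $\theta_i$ does not depend on the tolerances, this excludes countably many values of each $\delta_i$.

**Lemma 2.** *Under Assumption 1, there are constants $L\in\mathbb N$ and $C\ge1$ such that, for all $i\in\mathcal R$ and $k\ge k_0$,*
$$\mathbb P(A_{i,k+L}\mid\mathcal F_k)\ge C^{-1}\varphi_i(\gamma_k).\tag{3}$$
*If Assumption 2 also holds, they can be chosen so that $A_{i,k+L}$ implies $\sum_{t=k}^{k+L-1}c_t\ge\nu$ for some $\nu\in\mathcal N_i$, and*
$$\mathbb P(A_{i,k+L}\mid\mathcal F_k)\le C\varphi_i(\gamma_k).\tag{4}$$

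### 5.2 A balance law for arbitrary networks

**Proposition 1.** *Let $W$ and $\mathcal R$ be arbitrary, and let $i\in\mathcal R$. Under Assumption 1, almost surely*
$$k\,\varphi_i(\gamma_k)=O(1+D_{i,k}).\tag{5}$$
*If Assumption 2 also holds, then almost surely all sufficiently late alarm times $k$ of agent $i$ satisfy*
$$k\,\varphi_i(\gamma_k)\ge(\log k)^{-2}.\tag{6}$$

*Proof sketch.* An exponential supermartingale bounds the sum of the conditional alarm probabilities by the number of alarms. Together with (3), this gives (5). By (4), the alarms that violate (6) have summable probabilities. ∎

When $D_{i,k}=O(\log k)$, the law says that agent $i$ keeps its alarm probability below $1/k$, and makes reductions only when that bound is nearly attained. Both statements hold up to logarithmic factors.

If $\Delta_i(\{i\})>\delta_i$, let $m_i$ be the least integer $m\ge1$ with $\theta_i(me_i)>\delta_i$. It is finite by Lemma 1 and the continuity of $\Psi$.

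**Corollary 1.** *Under Assumption 1, the following hold almost surely.*

1. *The set $S$ of persisting reactive agents satisfies $\Delta_i(S)\le\delta_i$ for all $i\in S$.*
2. *If $\Delta_i(\{i\})>\delta_i$, then $\gamma_{i,k}=O\big((\log k/k)^{1/m_i}\big)$.*
3. *If $\Delta_i(\mathcal R)<\delta_i$, then agent $i$ persists.*

*Consequently, the probability that at least one reactive agent disengages is one if $\max_{i\in\mathcal R}(\Delta_i(\mathcal R)-\delta_i)$ is positive, and zero if it is negative.*

Since $\Delta_i(\mathcal R)\ge|x_i^\star-x_{i,0}|$, this contains [1, Prop. 2]. By Lemma 1, the criterion can be evaluated in polynomial time for rational data.

### 5.3 One reactive agent

Let $\mathcal R=\{s\}$, and drop the index $s$ from $\gamma,\delta,\kappa,m,N$. Put $d^\circ=|x_s^\circ-x_{s,0}|$ and $d^\star=|x_s^\star-x_{s,0}|$.

**Proposition 2.** *Let $W$ be arbitrary and let Assumption 1 hold. Agent $s$ disengages almost surely if $\delta<\max\{d^\circ,d^\star\}$, and persists if $\delta>\max\{d^\circ,d^\star\}$. Moreover:*

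1. *If $\delta<d^\circ$, then almost surely the agent clicks finitely often and $\kappa^k\gamma_k$ is eventually constant.*
2. *If $d^\circ<\delta<d^\star$ and Assumption 2 holds, then*
$$\mathbb E[\gamma_k]\asymp k^{-1/m},\qquad \mathbb E[N_K]\asymp\begin{cases}\log K,&m=1,\\ K^{1-1/m},&m\ge2.\end{cases}$$
*Both $k^{1/m}\gamma_k$ and its reciprocal are bounded in probability, and the agent almost surely clicks infinitely often.*

*In case 2, if $w_{is}=0$ for all $i\ne s$, then*
$$m=\min\big\{j\ge1:\ |x_s^\star+(\beta w_{ss})^j(x_s^\circ-x_s^\star)-x_{s,0}|>\delta\big\}.\tag{7}$$

*Proof sketch.* In case 2, an alarm has probability of order $\gamma^m$. Hence $\gamma_k^{-m}$ has bounded expected increments, while $\gamma_k$ loses an amount of order $\gamma_k^{m+1}$ per block of $L$ steps. Jensen's inequality turns these facts into matching bounds. ∎

The discussion in [1] interprets $\gamma_k\to0$ as the agent eventually ceasing to click. This is accurate in case 1, where social influence alone exceeds the tolerance. In case 2, the platform's revenue from the agent is unbounded, and its order of growth does not depend on $\kappa$.

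### 5.4 Many reactive agents

Suppose that no agent can be pushed beyond its tolerance in the long run without a click of its own:
$$\Delta_i(\mathcal R\setminus\{i\})<\delta_i\quad\text{for all }i\in\mathcal R.\tag{8}$$
By Lemma 1, every $\nu\in\mathcal N_i$ then has $\nu_i\ge1$. For $a\in[0,\infty)^{\mathcal R}$, define
$$T_i(a)=\max_{\nu\in\mathcal N_i}\frac{\big(1-\sum_{j\ne i}\nu_ja_j\big)_+}{\nu_i},\qquad B_{ij}=\max_{\nu\in\mathcal N_i}\frac{\nu_j}{\nu_i}\ \ (j\ne i),\qquad B_{ii}=0.$$

**Proposition 3.** *Let Assumptions 1 and 2 hold.*

1. *Suppose that (8) holds and that $B$ has spectral radius less than one. Then $T$ has a unique fixed point $a$, this point is rational, and almost surely*
$$\log\gamma_{i,k}=-a_i\log k+O(\log\log k)\quad\text{for all }i\in\mathcal R.\tag{9}$$
*Agent $i$ almost surely disengages if $a_i>0$, and almost surely persists if $\nu^\top a>1$ for all $\nu\in\mathcal N_i$. The spectral condition holds whenever each strongly connected component of $W$ contains at most one reactive agent.*
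2. *Suppose that $W=\frac1n\mathbf 1\mathbf 1^\top$ and that all agents are reactive, with a common innate opinion, recommendation, and tolerance $\delta$. Let $d^\star$ be their common drift at $x^\star$, and let $bd^\star<\delta<d^\star$. Then (9) holds almost surely with $a_i=1/m$ for all $i$, where $m=\min_{\nu\in\mathcal N_1}\sum_j\nu_j$.*

*Proof sketch.* After taking logarithms, (5) and (6) say that $-\log\gamma_{i,k}/\log k$ never falls much below the corresponding value of $T_i$, and is close to it at alarms. In part 1, the Lipschitz bound given by $B$ controls the largest error up to any time. In part 2, the balance law forces all clicking probabilities to agree up to logarithmic factors. ∎

The map $T$ is nonincreasing, so an agent who withdraws quickly protects those it influences. With feedback, this can make the outcome random and hard to predict.

**Proposition 4.** *Let $\alpha=\beta=1/20$, $x_0=0$, and $u=\mathbf 1$. Let all reactive agents have $\gamma_{i,0}=1/10$, $\kappa_i=4$, and tolerance $\delta=0.9+39.55/840$. From any Boolean circuit one can construct in polynomial time a network, a set $\mathcal R$, and an agent $s\in\mathcal R$ such that:*

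1. *Assumptions 1 and 2 hold, and $|x_i^\star-x_{i,0}|>\delta$ for every $i\in\mathcal R$.*
2. *The probability that $s$ disengages equals the fraction of inputs on which the circuit outputs $0$.*

*Hence deciding whether a specified agent disengages almost surely is coNP-hard, and computing the probability is #P-hard.*

*Proof sketch.* We build an agent whose alarm requires one click of its own and two clicks from each of two input agents. It disengages exactly when both inputs persist, so it acts as a NAND gate. When two such agents serve as each other's inputs, exactly one persists. This supplies a fair random bit. ∎

Thus the all-click condition of [1] does not imply that an individual agent disengages once others are reactive. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion can decide that question, although Corollary 1 gives one for the population away from its boundary case.

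### 5.5 Agents' expected utilities

Return to $\mathcal R=\{s\}$. Let $U^{(1)}$ and $U^{(2)}$ be the utilities (2) under Policies 1 and 2, with the same initial probability $\gamma_0$. Let $\hat x_k$ be the all-click trajectory from $x_0$. We assume one-sided drift. The mirror case follows by reversing all signs.

**Assumption 3.** Along every click sequence, $x_{s,k}\ge x_{s,0}$ for all $k$. Also, $g:=\zeta^{-1}\big(u_s-\sup_{k\ge1}\hat x_{s,k}\big)>0$.

For example, this holds on any network if the recommendation is a common value $u$ and $x_{s,0}\le x_{j,0}<u$ for all $j$. Let $Q$ be diagonal, with $Q_{ss}=b(1-p\gamma_0)$ and $Q_{ii}=\beta$ for $i\ne s$. Put
$$\Lambda=p\,g\,\big[(I-QW)^{-1}\big]_{ss},\qquad\bar\varepsilon_K=\gamma_0-\frac1K\sum_{k=0}^{K-1}\mathbb E[\gamma_k]\ge0,$$
where $\gamma_k$ follows Policy 2.

**Proposition 5.** *Under Assumption 3, for all $K\ge1$, $\kappa>1$, and $\delta>0$,*
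$$\mathbb E[U^{(2)}]-\mathbb E[U^{(1)}]\ge\big((1-\lambda)\Lambda-\lambda\big)\,\bar\varepsilon_K.\tag{10}$$
*Hence, if $\lambda<\Lambda/(1+\Lambda)$, Policy 2 is at least as good as Policy 1. It is strictly better if, in addition, an alarm before time $K$ has positive probability.*

*If $n=1$, $\gamma_0=1$, $\beta>0$, and $\zeta<1$, this threshold is best possible: for every $\lambda>\Lambda/(1+\Lambda)$, there are $K,\kappa,\delta$ for which Policy 1 is strictly better.*

*Proof sketch.* The drift saved is a weighted sum of the expected lost clicks. These losses are nondecreasing in time, and the weights are concentrated near the horizon, so the weighted sum dominates a multiple of their average. For sharpness, we arrange a small early reduction followed by a long period without alarms. ∎

## 6 Numerical Examples

The examples below are exact calculations with $\alpha=0.3$, $\beta=0.2$, $x_0=0$, and $u=\mathbf 1$.

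### 6.1 Decay exponents

Let agent 1 have $w_{11}=1$. Then $d^\circ=0$, $d^\star=0.625$, and its largest drifts with one, two, and three clicks are $0.5$, $0.6$, and $0.62$. The tolerances $\delta_1=0.45,\ 0.55,\ 0.61$ therefore give expected revenues of order $\log K$, $K^{1/2}$, and $K^{2/3}$.

Now add a reactive agent 2 with $w_{21}=1$ and $\delta_2=0.61$, and take both initial probabilities below one. Then $\mathcal N_2=\{2e_1+e_2\}$. If $\delta_1=0.61$, Proposition 3 gives $a=(1/3,1/3)$, and both agents disengage. If $\delta_1=0.45$, then $a=(1,0)$ and agent 2 persists, although its all-click drift $0.625$ exceeds its tolerance.

### 6.2 Utilities at a short horizon

Take agent 1 alone, with $\gamma_0=1$, $\kappa=2$, $\delta=0.45$, and $K=3$. Policy 1 gives the opinions $0.5,\ 0.6,\ 0.62$. Under Policy 2, the probability at time 1 is $1/2$. At time 2, the opinion and probability are equally likely to be $(0.6,1/4)$ or $(0.2,1/2)$. The expected final opinion is therefore $\frac12(0.335+0.31)=0.3225$, and $\bar\varepsilon_3=3/8$. Thus
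$$\mathbb E[U^{(2)}]-\mathbb E[U^{(1)}]=0.2975(1-\lambda)-0.375\lambda,$$
which is positive exactly when $\lambda<119/269\approx0.442$. Proposition 5 guarantees the range $\lambda<15/47\approx0.319$ at all horizons.

In the notation of [1, Prop. 3], this instance has $M=2$ and $G_M=0.3$, which gives the range $\lambda<9/19\approx0.474$. That range includes $\lambda=0.45$, where Policy 1 is better. The bound in [1] therefore does not hold as stated, and Proposition 5 supplies a replacement.

## 7 Conclusion

Under fixed recommendations and our nondegeneracy assumptions, disengagement is governed by the minimal click budgets that carry an agent beyond its tolerance. They give the threshold and the order of decay for one reactive agent, and a balance law for any number. We solved this law for two classes of populations, and showed that individual outcomes are hard to predict in general. We have not determined the behavior exactly at the threshold, the rates at the excluded tolerances, or the exponents outside Proposition 3. Platforms that adapt their recommendations also remain open.

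## Appendix

We repeatedly use the following consequence of contraction. If $(c_{k+L-1},\dots,c_k)=(h_1,\dots,h_L)$, then
$$\|x_{k+L}-\Psi(h)\|_\infty\le2b^L.\tag{11}$$

We also use *truncation*: if $\theta_i(\nu)>\delta_i$ for a possibly infinite budget $\nu$, then $\nu$ dominates an element of $\mathcal N_i$. To see this, replace all sufficiently old entries of a maximizing history by zero. By continuity, its drift still exceeds $\delta_i$.

### 1. Proof of Lemma 1

Let $F^+(x)$ be the entrywise maximum of $F_c(x)$ over all $c$ supported in $S$. This is an order-preserving $b$-contraction, with a fixed point $x^+$. Coordinate $j$ of $F_c$ depends on $c$ only through the action of agent $j$. Hence a single $c$ attains all the maxima at $x^+$, and $x^+=x^c=\Psi(c,c,\dots)$.

For any history supported in $S$, monotonicity gives $F_{h_1}\circ\cdots\circ F_{h_L}(x^+)\le x^+$, so $\Psi(h)\le x^+$. The entrywise minimum gives a lower bound $x^-$, also attained by a constant history. Therefore
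$$\theta_i(\nu)=\max\{x_i^+-x_{i,0},\ x_{i,0}-x_i^-\}=\Delta_i(S).$$

If $x\ge F^+(x)$, iteration gives $x\ge x^+$. Thus $x^+$ is the unique minimizer of $\mathbf 1^\top x$ subject to $x\ge F^+(x)$, which consists of at most $2n$ linear inequalities. The program for $x^-$ is symmetric. ∎

### 2. Proof of Lemma 2

The vector $\gamma_{k_0}$ takes finitely many values. Hence there is a constant $\bar\gamma<1$ with $\gamma_{j,k}\le\bar\gamma$ for all $j\in\mathcal R$ and $k\ge k_0$.

*Lower bound.* For each $i$ and $\nu\in\mathcal N_i$, choose a history $h$ with $|h|\le\nu$ and $|\Psi_i(h)-x_{i,0}|>\delta_i$. There are finitely many such choices. By (11), for all large $L$, reproducing the first $L$ entries of the chosen history forces $A_{i,k+L}$.

During times $k,\dots,k+L-1$, a prescribed click of agent $j$ has conditional probability at least $\kappa_j^{-L}\gamma_{j,k}$. A prescribed skip has conditional probability at least $1-\bar\gamma$. Thus
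$$\mathbb P(A_{i,k+L}\mid\mathcal F_k)\ge(1-\bar\gamma)^{L|\mathcal R|}\prod_j(\kappa_j^{-L}\gamma_{j,k})^{\nu_j}.$$
Maximizing over $\nu\in\mathcal N_i$ gives (3).

*Upper bound.* Let $\mathcal H_i$ be the set of histories whose count dominates no element of $\mathcal N_i$. Dominating a finite vector is an open condition, so $\mathcal H_i$ is compact. For $h\in\mathcal H_i$, truncation gives $\theta_i(|h|)\le\delta_i$, and Assumption 2 makes the inequality strict. By compactness, there is $\eta>0$ such that
$$|\Psi_i(h)-x_{i,0}|\le\delta_i-\eta\quad\text{for all }i\in\mathcal R,\ h\in\mathcal H_i.$$

Take $L$ also so large that $2b^L<\eta$. On $A_{i,k+L}$, (11) shows that the history $(c_{k+L-1},\dots,c_k,0,0,\dots)$ lies outside $\mathcal H_i$. So its count dominates some $\nu\in\mathcal N_i$. Clicking probabilities never increase, so any specified block with this property has conditional probability at most $\gamma_k^\nu$. There are at most $2^{L|\mathcal R|}$ blocks, which gives (4). ∎

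### 3. Proof of Proposition 1

For $l\ge1$, let $\xi_l$ be the indicator of $A_{i,k_0+lL}$, and let $\pi_l=\mathbb E[\xi_l\mid\mathcal F_{k_0+(l-1)L}]$. The conditional mean of $e^{-\xi_l}$ is $1-(1-e^{-1})\pi_l\le e^{-\pi_l/2}$. Hence
$$\exp\sum_{l\le J}(\pi_l/2-\xi_l)$$
is a nonnegative supermartingale in $J$, and it is almost surely bounded.

Take $J=\lfloor(k-k_0)/L\rfloor$. Since $\varphi_i(\gamma_t)$ is nonincreasing in $t$, (3) yields
$$C^{-1}J\,\varphi_i(\gamma_k)\le\sum_{l\le J}\pi_l\le2D_{i,k}+O(1).$$
This proves (5).

For (6), note that $\varphi_i(\gamma_{k+L})\ge\eta\,\varphi_i(\gamma_k)$ for a constant $\eta>0$, because $\mathcal N_i$ is finite and $\gamma_{j,k+L}\ge\kappa_j^{-L}\gamma_{j,k}$. By (4),
$$\mathbb P\Big(A_{i,k+L}\cap\Big\{\eta\,\varphi_i(\gamma_k)\le\frac1{k\log^2k}\Big\}\Big)\le\frac{C}{\eta\,k\log^2k}.$$
The right side is summable. By the Borel–Cantelli lemma, every sufficiently late alarm time $k+L$ satisfies $\varphi_i(\gamma_{k+L})>1/(k\log^2k)$. This implies (6). ∎

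### 4. Proof of Corollary 1

For part 1, suppose that $i\in S$ and $\Delta_i(S)>\delta_i$. By Lemma 1 and truncation, some $\nu\in\mathcal N_i$ is supported in $S$. Then $\varphi_i(\gamma_k)$ is bounded away from zero while $D_{i,k}$ is bounded. This contradicts (5).

For part 2, we have $\varphi_i(\gamma)\ge\gamma_i^{m_i}$. At times when $\gamma_{i,k}<1/k$, the bound is immediate. At the other times, $D_{i,k}=O(\log k)$, and (5) gives $\gamma_{i,k}^{m_i}=O(\log k/k)$.

For part 3, Lemma 1 and (11) bound the drift at time $k$ by $\Delta_i(\mathcal R)+2b^k$, which is eventually less than $\delta_i$.

Finally, if the maximum in the statement is positive, part 1 excludes $S=\mathcal R$. If it is negative, part 3 gives $S=\mathcal R$. ∎

### 5. Proof of Proposition 2

The threshold follows from Corollary 1, since $\Delta_s(\{s\})=\max\{d^\circ,d^\star\}$.

Because $\theta_s(0)=d^\circ$, we have $\varphi_s(\gamma)=\gamma^r$, with $r=0$ in case 1 and $r=m$ in case 2. An alarm at time $k+L$ implies $\gamma_{k+L}\le\gamma_k/\kappa$. Put $G_l=\mathbb E[\gamma_{k_0+lL}]$ and $\eta=(1-\kappa^{-1})/C$. By (3) and Jensen's inequality,
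$$G_{l+1}\le G_l-\eta\,G_l^{\,r+1}.\tag{12}$$

*Case 1.* Here $G_l$ decays geometrically, so the expected total number of clicks is finite. After the last click, $x_k\to x^\circ$. Since $d^\circ>\delta$, every sufficiently late step raises an alarm, and $\kappa^k\gamma_k$ is eventually constant.

*Case 2.* From (12),
$$G_{l+1}^{-m}\ge G_l^{-m}(1-\eta G_l^m)^{-m}\ge G_l^{-m}+m\eta .$$
Since $\gamma_k$ is nonincreasing, it follows that $\mathbb E[\gamma_k]=O(k^{-1/m})$.

For the reverse bound, let $V_k=\gamma_k^{-m}$. Then
$$V_{k+L}-V_{k+L-1}\le\kappa^{mL}V_k\mathbf 1_{A_{s,k+L}}.$$
By (4), the right side has mean at most $C\kappa^{mL}$ for $k\ge k_0$. Therefore $\mathbb E[V_k]=O(k)$, and Jensen's inequality gives the matching bound $\mathbb E[\gamma_k]\ge(\mathbb E[V_k])^{-1/m}$.

Markov's inequality, applied to $\gamma_k$ and $V_k$, gives the two bounds in probability. The order of $\mathbb E[N_K]=\sum_{k<K}\mathbb E[\gamma_k]$ follows by summation. Almost surely there are infinitely many alarms. By Lemma 2, each late alarm requires a click in the preceding $L$ steps, so there are infinitely many clicks.

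*Formula (7).* If $w_{is}=0$ for $i\ne s$, the other coordinates of $\Psi(h)$ do not depend on $h$. With those coordinates fixed, write the opinion of $s$ as $x_s^\circ+t(x_s^\star-x_s^\circ)$. A skip maps $t$ to $bw_{ss}t$, and a click maps $t$ to $1-\beta w_{ss}(1-t)$. Starting from $t=0$, at most $j$ clicks therefore give $0\le t\le1-(\beta w_{ss})^j$. The upper endpoint is attained by $j$ consecutive final clicks. The drift is convex in $t$ and is less than $\delta$ at $t=0$. So $\theta_s(j)>\delta$ exactly when the drift at the upper endpoint exceeds $\delta$. ∎

### 6. Proof of Proposition 3

Write $z_{i,k}=-\log\gamma_{i,k}\ge0$, and consider times $k\ge3$. We first record a consequence of (8). It gives $\gamma_i\ge\varphi_i(\gamma)$, so (6) gives $\gamma_{i,k}\ge1/(k\log^2k)$ at late alarm times. Since $D_{i,k}$ is constant between alarms, $D_{i,k}=O(\log k)$ at all times. Thus (5) becomes
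$$k\,\varphi_i(\gamma_k)=O(\log k).\tag{13}$$

*Part 1.* The map $T$ is continuous with values in $[0,1]^{\mathcal R}$, so it has a fixed point $a$ by Brouwer's theorem. Entrywise,
$$|T(v)-T(v')|\le B|v-v'|.\tag{14}$$
Since $B^l\to0$, the fixed point is unique. For each coordinate of $T$, choose an affine piece that is active at $a$. The fixed points at which these pieces are active form a rational polyhedron. This polyhedron is $\{a\}$, so $a$ is rational.

By (13), $\nu^\top z_k\ge\log k-O(\log\log k)$ for all $\nu\in\mathcal N_i$. Together with $z_{i,k}\ge0$, this gives
$$z_{i,k}\ge(\log k)\,T_i(z_k/\log k)-O(\log\log k).\tag{15}$$
At a late alarm time of $i$, (6) supplies a $\nu\in\mathcal N_i$ with $\nu^\top z_k\le\log k+2\log\log k$. At such a time,
$$z_{i,k}\le(\log k)\,T_i(z_k/\log k)+2\log\log k.\tag{16}$$

Let $v_{i,k}=z_{i,k}-a_i\log k$ and $\bar v_i(K)=\max_{3\le k\le K}|v_{i,k}|$. For $k\le K$, (14) and (15) bound $-v_{i,k}$ by $(B\bar v(K))_i+O(\log\log K)$. By (14) and (16), the same bound holds for $v_{i,k}$ at late alarm times. It extends to all $k\le K$, since $v_{i,k}$ is nonincreasing between alarms and the finitely many early times contribute a constant. Hence
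$$(I-B)\,\bar v(K)\le O(\log\log K)\,\mathbf 1.$$
Multiplying by the nonnegative matrix $(I-B)^{-1}$ proves (9).

If $a_i>0$, then (9) gives disengagement. If $\nu^\top a>1$ for all $\nu\in\mathcal N_i$, then $k\varphi_i(\gamma_k)=O(k^{-\epsilon})$ for some $\epsilon>0$. By (6), agent $i$ then has finitely many alarms.

Finally, suppose that no path leads from $i$ to $j$ along positive entries of $W$. Then $\Psi_i$ does not depend on the clicks of $j$, and minimality gives $B_{ij}=0$. If no two reactive agents share a strongly connected component, the graph of $B$ is therefore acyclic, and $B$ is nilpotent.

*Part 2.* The box with corners $x_0$ and $x^\star$ is invariant under every $F_c$. Thus an agent's drift after a skip is at most $bd^\star<\delta$, which gives (8).

After a click, the drift of agent $i$ is a function of the average of $\Psi(h_2,h_3,\dots)$. This function is the same for all $i$, and the other entries of $h_1$ play no role. Hence $\mathcal N_i=e_i+\mathcal N$ for a common set $\mathcal N$, which is nonempty because $\delta<d^\star$. It follows that $\varphi_j(\gamma)/\varphi_i(\gamma)=\gamma_j/\gamma_i$.

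At late alarm times of $i$, (6) and (13) give $\gamma_{j,k}/\gamma_{i,k}=O(\log^3k)$. This ratio cannot increase between alarms of $i$, so the bound holds at all times. Exchanging $i$ and $j$ gives $z_{i,k}-z_{j,k}=O(\log\log k)$, and therefore
$$-\log\varphi_i(\gamma_k)=m\,z_{i,k}+O(\log\log k).$$
Now (13) gives $mz_{i,k}\ge\log k-O(\log\log k)$. By (6), $mz_{i,k}\le\log k+O(\log\log k)$ at alarm times, and hence at all times. ∎

### 7. Proof of Proposition 4

*Construction.* Here $b=1/2$ and $p=0.9$. Give each reactive agent $j$ a passive follower $j'$ with $w_{j'j}=1$. Then $x_{j',k+1}=0.9+x_{j,k}/20$.

Each reactive agent $i$ has two reactive *inputs* $j,l\ne i$. It puts weight $1/42$ on each of $j,l$ and weight $20/42$ on each of $j',l'$. If $j=l$, the weights are added. For $k\ge2$, a click at time $k-1$ gives
$$x_{i,k}=0.9+\frac{36+\Sigma}{840},\qquad\Sigma=x_{j,k-1}+x_{j,k-2}+x_{l,k-1}+x_{l,k-2}.$$

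All opinions lie in $[0,1]$. They are at least $0.9$ after a click, and at most $0.5$ after a skip or at time zero. Thus $\Sigma\ge3.6$ if all four of its terms follow clicks, and $\Sigma\le3.5$ otherwise. The tolerance corresponds to $\Sigma=3.55$. There are no alarms before time 3, and for $k\ge0$,
$$A_{i,k+3}=\{c_{i,k+2}=c_{j,k}=c_{j,k+1}=c_{l,k}=c_{l,k+1}=1\}.\tag{17}$$

The same calculation applies to $\Psi$. No history gives drift exactly $\delta$, the all-click history gives more, and $\varphi_i(\gamma)=\gamma_i\gamma_j^2\gamma_l^2$. Assumption 1 holds with $k_0=0$. This proves claim 1.

*Gates.* Call an agent *fast* if $\gamma_{i,k}=O(\log k/k)$. If both inputs of $i$ persist, then $\varphi_i(\gamma_k)\asymp\gamma_{i,k}$, and the proof of Corollary 1, part 2, shows that $i$ is fast. If some input is fast, then $k\varphi_i(\gamma_k)=O(\log^2k/k)$, and $i$ persists by (6). With "persists" read as 1 and "fast" as 0, agent $i$ almost surely computes the NAND of its inputs.

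*Random bits.* Let both inputs of agent 1 be agent 2, and conversely. We show that the event $\mathcal E$ that both agents disengage has probability zero.

Fix $t$, condition on $\mathcal F_t$, and suppose that $\gamma_{1,t}<\gamma_{2,t}=:q$. Then $\gamma_{1,t}\le q/4$ and $q\le1/10$. Consider the modified process in which agent 2 keeps probability $q$ from time $t$ on. It can be coupled with the true process so that they agree up to the first alarm of agent 2 after time $t$.

In the modified process, fix $k\ge t$. Suppose that agent 2 clicks at times $k$ and $k+1$, while agent 1 skips at those times and clicks at time $k+2$. Then $\gamma_{1,k+2}=\gamma_{1,k}$, and agent 1 has an alarm at time $k+3$. Hence
$$\mathbb E[\gamma_{1,k+2}-\gamma_{1,k+3}\mid\mathcal F_k]\ge\tfrac34\big(\tfrac9{10}\big)^2q^2\gamma_{1,k}^2\ge\tfrac35q^2\gamma_{1,k}^2 .$$
Summing over $k\ge t$ gives
$$q\sum_{k\ge t}\mathbb E[\gamma_{1,k}^2\mid\mathcal F_t]\le\frac{5\gamma_{1,t}}{3q}\le\frac5{12}.$$
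By (17), $\mathbb P(A_{2,k+3}\mid\mathcal F_k)\le q\gamma_{1,k}^2$. Alarms of agent 2 at times $t+1$ and $t+2$ have total probability at most $2q\le1/5$. So agent 2 has another alarm with conditional probability at most $5/12+1/5<2/3$. By the coupling and by symmetry, the true process satisfies
$$\mathbb P(\mathcal E\mid\mathcal F_t)\le\tfrac23\quad\text{on }\{\gamma_{1,t}\ne\gamma_{2,t}\}.\tag{18}$$

In the true process, (3) gives
$$\mathbb E[\gamma_{1,k}-\gamma_{1,k+L}]\ge\frac3{4C}\,\mathbb E[\gamma_{1,k}^2\gamma_{2,k}^2].$$
The left side is summable in $k$. By (17), simultaneous alarms at time $k+3$ have probability at most $\mathbb E[\gamma_{1,k}^3\gamma_{2,k}^3]$, so almost surely only finitely many occur. On $\mathcal E$, there are thus infinitely many alarms of one agent alone, and $\gamma_{1,t}\ne\gamma_{2,t}$ infinitely often. Lévy's zero–one law states that $\mathbb P(\mathcal E\mid\mathcal F_t)\to\mathbf 1_{\mathcal E}$ almost surely. With (18), this gives $\mathbb P(\mathcal E)=0$.

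So one of the two agents persists, and by the gate argument the other is fast. By symmetry, each outcome has probability $1/2$.

*Reduction.* Rewrite the circuit using NAND gates. Represent each input variable by the first agent of a separate pair as above, and each gate by one reactive agent. Let $s$ represent the output. A pair and its followers put no weight on other agents, so the input bits are independent and uniform. Induction along the circuit proves claim 2.

In particular, $s$ disengages almost surely exactly when the circuit is unsatisfiable. Circuit unsatisfiability is coNP-complete, and counting satisfying inputs is #P-complete [17]. ∎

### 8. Proof of Proposition 5

*The inequality.* Let $\hat y_{s,k}$ be the quantity $y_{s,k}$ on the all-click trajectory. Since $u_s-\hat x_{s,k+1}=\zeta(u_s-\hat y_{s,k})$, we have $u_s-\hat y_{s,k}\ge g>0$. Hence $F_0(\hat x_k)\le F_1(\hat x_k)=\hat x_{k+1}$. By monotonicity and induction, $x_k\le\hat x_k$ along every click sequence. In particular, $u_s-y_{s,k}\ge g$.

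Let $\bar F=(1-\gamma_0)F_0+\gamma_0F_1$. This affine map has linear part $QW$, and it advances the mean opinion under Policy 1. Under Policy 2,
$$\mathbb E[x_{k+1}\mid\mathcal F_k]=\bar F(x_k)-p(\gamma_0-\gamma_k)(u_s-y_{s,k})\,e_s .$$
Let $\mu_k$ be the mean opinion vector under Policy 1 minus that under Policy 2. Then $\mu_0=0$ and
$$\mu_{k+1}=QW\mu_k+p\,\mathbb E[(\gamma_0-\gamma_k)(u_s-y_{s,k})]\,e_s .$$
With $\varepsilon_k=\gamma_0-\mathbb E[\gamma_k]$ and $r_j=[(QW)^j]_{ss}$, this gives
$$\mu_{s,K}\ge pg\sum_{k=0}^{K-1}r_{K-1-k}\,\varepsilon_k.\tag{19}$$

We have $r_0=1$ and $0\le r_j\le2^{-j}$. For $J\ge1$, therefore,
$$\sum_{j\ge J}r_j\le2^{1-J}\le\frac1J\le\frac1J\sum_{j<J}r_j .$$
Let $H=\sum_{j\ge0}r_j=[(I-QW)^{-1}]_{ss}$. For $1\le J\le K-1$, we obtain
$$\sum_{j<J}r_j\ge\frac{J}{J+1}H\ge\frac JKH.$$

The sequence $\varepsilon_0,\dots,\varepsilon_{K-1}$ starts at zero and is nondecreasing. It is therefore a nonnegative combination of the sequences $\mathbf 1\{k\ge K-J\}$ with $1\le J\le K-1$. Applying the last bound to each of these shows that the sum in (19) is at least $H\bar\varepsilon_K$. Thus $\mu_{s,K}\ge\Lambda\bar\varepsilon_K$.

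By Assumption 3, the expected utility difference is $(1-\lambda)\mu_{s,K}-\lambda\bar\varepsilon_K$, which proves (10). Also, $\bar\varepsilon_K>0$ whenever an alarm before time $K$ has positive probability.

*Sharpness.* Let $n=1$ and $\gamma_0=1$. Measure drifts, tolerances, and $\Lambda$ in units of $u-x_0>0$, so that we may take $x_0=0$ and $u=1$. Under a constant clicking probability $\gamma$, the mean opinion converges, with ratio at most $1/2$ per step, to
$$f(\gamma)=\frac{p\gamma}{1-b+bp\gamma}.$$
Here $g=(1-b)/(1-\beta)$ and $H=1/(1-\beta)$, so $\Lambda=p(1-b)/(1-\beta)^2=f'(1)$. It suffices to make $\mu_{s,K}/\bar\varepsilon_K$ arbitrarily close to $f'(1)$.

Fix $\kappa>1$. For an integer $M\ge2$, take $\delta=f(1)(1-\beta^M)$ and $K=M^2$. The first alarm occurs at time $M$, and each further click raises another alarm until the first skip. The number $J$ of alarms before that skip satisfies
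$$\mathbb P(J>j)=\kappa^{-j(j+1)/2},\qquad j\ge0.$$
This law does not depend on $M$.

After any skip, the opinion is at most $f(1)/2$. After $r$ subsequent consecutive clicks, its distance from $f(1)$ is at least $\beta^rf(1)/2\ge\beta^{r+1}f(1)$. A later alarm therefore needs at least $M-1$ consecutive clicks. The probability of such an alarm by time $K$ is at most $M^2\kappa^{-(M-1)}$, which tends to zero.

So, with probability tending to one, the process agrees up to time $K$ with one that keeps the probability $\gamma'=\kappa^{-J}$ after the first skip. As $M\to\infty$,
$$\bar\varepsilon_K\to\mathbb E[1-\gamma'],\qquad\mu_{s,K}\to\mathbb E[f(1)-f(\gamma')].$$

Now let $\tau=\log\kappa\downarrow0$. For $\tau\le1$, the tail formula gives $\mathbb P(J\ge\tau^{-1/2})\ge e^{-1}$ and $\mathbb E[J^2]=O(1/\tau)$. Hence
$$\mathbb E[1-\gamma']\ge e^{-1}\big(1-e^{-\sqrt\tau}\big),\qquad\mathbb E[(1-\gamma')^2]\le\tau^2\,\mathbb E[J^2]=O(\tau).$$
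Since $f''$ is bounded on $[0,1]$, Taylor's formula gives
$$\frac{\mathbb E[f(1)-f(\gamma')]}{\mathbb E[1-\gamma']}=f'(1)+O(\sqrt\tau).$$
Thus, if $\lambda>\Lambda/(1+\Lambda)$, choosing $\kappa$ close to one and then $M$ large makes $(1-\lambda)\mu_{s,K}-\lambda\bar\varepsilon_K$ negative in the original units. ∎
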